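# A sharp information boundary for large-scale regression tests with shape-constrained, heavy-tailed and asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear hypothesis is tested for each of $p$ responses that share a design with $n$ rows and $d$ covariates. We ask how small an effect can be discovered when the error laws are unknown. For hypotheses on slopes, we construct a procedure that controls the false discovery rate in finite samples, for any design and any dependence between responses, if the errors of each null response are exchangeable. Its power is governed by a mutual information between design and residuals. Suppose that $s$ responses have i.i.d. errors whose root densities are piecewise convex or concave and obey a weak tail condition, and that $\log(p/s)\gg d\log^2n$. The procedure then discovers almost all of them once their information exceeds $(1+\eta)\log(p/s)$, for any fixed $\eta>0$. Below $(1-\eta)\log(p/s)$, no procedure beats guessing asymptotically, in the worst case over the null error laws. For unimodal densities with the same tail condition, the boundary is attained if also $\log(p/s)\gg n^{1/3}\log^{4/3}n$, and the exponent $1/3$ cannot be lowered. For regular designs and a known moment bound, we also find the boundary for hypotheses involving the intercept.

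*Key words and phrases:* Adaptation; False discovery rate; General linear hypotheses; Heavy tails; Mutual information; Permanent.

## 1. Introduction

In genomics and text analysis, one design is routinely fitted to a very large number of responses, and a linear hypothesis is tested for each. The usual analysis combines least squares with the procedure of Benjamini and Hochberg (1995) to control the false discovery rate (FDR). Its calibration is fragile when the errors are heavy-tailed or skewed.

Song, Zhou and Zhou (2023) address this with Wald statistics from adaptive Huber regression. They show that the false discovery proportion at a fixed threshold can be approximated consistently, assuming $2+\delta$ moments, a sub-Gaussian design and weakly correlated responses. They list heavy-tailed designs and the analysis of power as open issues.

Behind both issues lies the question of which hypotheses can be discovered at all. Tail-robust methods are built to recover the performance of least squares under normal errors. For slopes, however, the normal law is the least informative one with a given variance. Skewed laws often have steep flanks or edges that carry far more information, and their Fisher information may be infinite. With a heavy-tailed design, there may be no normal approximation either.

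This paper gives one answer that covers these cases. Let $I_j$ be the Kullback–Leibler distance from the law of response $j$ to its null hypothesis, with the null error law left free. For $s$ signals among $p$ responses, and under the conditions below, the discovery boundary is
$$I_j=\log(p/s).$$

Our contributions are as follows.

1. For slope hypotheses, we give a procedure with no tuning parameter that controls the FDR in finite samples. It requires only exchangeable errors within each null response (Theorem 1).
2. The procedure attains the boundary, with constant one, uniformly over all designs. This requires $\log(p/s)\gg d\log^2n$, and that the signals have i.i.d. errors with a weak tail condition and a root density made of boundedly many convex or concave pieces. Jumps, poles and infinite means are allowed. No procedure does better in the worst case over the null error laws (Theorems 2 and 3).
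3. If the densities are only unimodal, the boundary is attained when also $\log(p/s)\gg n^{1/3}\log^{4/3}n$. It cannot be attained uniformly when $1\ll\log(p/s)\ll n^{1/3}$ (Theorems 3 and 4).
4. For hypotheses involving the intercept, the information gains one Gaussian term. Here we assume a regular design, a fixed error density as in item 2, a known moment bound of order above two, and $\log^2n\ll\log(p/s)\ll n$ (Theorem 5).

The procedure serves to establish these limits. It involves a nonconvex optimization, and we make no claim about its speed or its power in small samples.

Section 2 describes the procedure and related work, and Section 3 states the guarantees. Section 4 evaluates the boundary in examples, and Section 5 lists open questions. All proofs are in the Supplementary Materials.

## 2. Model and Methodology

We take $n\ge3$ and $d\ge1$. We write $\|\cdot\|$ for the Euclidean or $L^2(\mathbb R)$ norm, $\mathbb I$ for an indicator, and $a_n\ll b_n$ for $a_n/b_n\to0$. The responses are
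$$\mathbf Y_j=\mu_j\mathbf 1_n+\mathbf X\beta_j+\boldsymbol\epsilon_j\in\mathbb R^n,\qquad j=1,\dots,p. \tag{2.1}$$
The design $\mathbf X$ has rows $x_1^{\rm T},\dots,x_n^{\rm T}$ and is fixed. A random design that is independent of the errors is covered by conditioning.

We test $H_{0j}:\mathbf C\beta_j=\mathbf c_{0j}$, where $\mathbf C$ has full row rank. After subtracting a known vector from $\mathbf Y_j$, this becomes
$$H_{0j}:\beta_j\in\Gamma:=\ker\mathbf C. \tag{2.2}$$
For these hypotheses we absorb $\mu_j$ into the errors, which need not be centered. Let $p_0$ be the number of true nulls and $\mathcal R$ the set of rejections. The FDR is the expectation of the false discovery proportion (FDP), the fraction of $\mathcal R$ that is null, with $0/0=0$. The *power* on a set $S$ of $s$ responses is $\mathbb E|\mathcal R\cap S|/s$.

Suppose that a response has slope $\beta$ and i.i.d. errors with density $f$, and put $v=\beta-\gamma$. The $i$th entry of $\mathbf Y-\mathbf X\gamma$ has density $f_{i,v}=f(\cdot-x_i^{\rm T}v)$. Define
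$$\bar f_v=\frac1n\sum_{i=1}^nf_{i,v},\qquad I_f(v)=\sum_{i=1}^n\int f_{i,v}\log\frac{f_{i,v}}{\bar f_v}.$$
This is $n$ times the mutual information between a uniformly drawn row and its residual, and it always lies in $[0,n\log n]$. The *information* of response $j$, when its error density is $f$, is
$$I_j=\inf_{\gamma\in\Gamma}I_f(\beta_j-\gamma). \tag{2.3}$$

### 2.1 Test procedure for slope hypotheses

The statistic measures how well a residual predicts the row it came from. Let $\mathcal G_K$ consist of the functions
$$g(y)=\sum_{m=1}^K(a_m+b_my)^2\,\mathbb I(t_{m-1}\le y<t_m),\qquad t_0\le\dots\le t_K,$$
which have $3K+1$ real parameters. For $g\in\mathcal G_K$ and $v\in\mathbb R^d$, put
$$w_{g,v}(y,i)=\frac{g(y-x_i^{\rm T}v)}{n^{-1}\sum_lg(y-x_l^{\rm T}v)},\qquad W_{g,v}=\frac{1+\lfloor nw_{g,v}\rfloor}n,$$
with $w_{g,v}=1$ if the denominator vanishes. Then
$$W_{g,v}\ge\max(w_{g,v},1/n),\qquad \sum_iW_{g,v}(y,i)\le n+1. \tag{2.4}$$

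Let $\rho_n=\log(n!)/(n\log n)$, which lies in $[1-1/\log n,1]$. For $r\in\mathbb R^n$, define
$$T(r)=\max_{1\le K\le n}\ \sup_{g\in\mathcal G_K,\,v\in\mathbb R^d}\Big\{\rho_n\sum_{i=1}^n\log W_{g,v}(r_i,i)-8(d+3K+1)\log(6n)\Big\}. \tag{2.5}$$
Adding a constant to all entries of $r$ does not change $T(r)$. The test statistic is
$$T_j=\inf_{\gamma\in\Gamma}T(\mathbf Y_j-\mathbf X\gamma).$$

Given $\alpha\in(0,1)$, let $R$ be the largest positive integer such that at least $R$ of the statistics satisfy $T_j\ge\log\{p/(\alpha R)\}$. We reject those $R$ hypotheses, and reject none if there is no such integer.

### 2.2 Hypotheses involving the intercept

Now consider $H_{0j}:(\mu_j,\beta_j)\in\Gamma^+$ for a subspace $\Gamma^+\subset\mathbb R^{d+1}$. The errors must then be centered. We assume $\mathbb E\epsilon=0$ and $\mathbb E|\epsilon|^\kappa\le B_0$, with $\kappa>2$ and $B_0$ known.

Let $\chi_M(y)=\max\{-M,\min(y,M)\}$ be the Huber score and $\psi=\log(1+\chi_{1/2})$. In the manner of Catoni (2012), set
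$$U(r)=\max_{\lambda\in\{0,\pm1/n,\dots,\pm1\}}\Big\{\sum_i\psi(\lambda r_i)-nB_0|2\lambda|^\kappa\Big\}-\log(2n+1).$$
The procedure is as before, with $T_j$ replaced by
$$T_j^+=\inf_{(\gamma_0,\gamma)\in\Gamma^+}(T+U)(\mathbf Y_j-\gamma_0\mathbf 1_n-\mathbf X\gamma).$$

### 2.3 Related works

Sharp multiple testing boundaries are known in sequence models with noise of generalized Gaussian type (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). Tests for linear models with exchangeable errors that are valid in finite samples are due to Lei and Bickel (2021), Guan (2024), and Wen, Wang and Wang (2025). The last of these obtains essentially minimax rates over moment classes. Our benchmark depends instead on the actual error law and design.

Adaptation to a regular error density is classical (Bickel, 1982), as are the faster rates at irregular densities (Ibragimov and Has'minskii, 1981). Baraud, Birgé and Sart (2017) obtain such rates robustly. The closest work on adaptation is Compton and Valiant (2025). They attain two-point Hellinger rates, up to logarithmic factors, for the center of a symmetric log-concave mixture, and show that this is impossible for symmetric unimodal laws. Compton and Schramm (2026) treat regression with symmetric log-concave errors and their mixtures. These are results about rates of estimation. We obtain the exact constant for discovery, without symmetry and for every design.

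Kullback–Leibler numbers also give optimal Bahadur slopes at a fixed alternative (Bahadur, 1971; Hájek, 1974). That theory corresponds to $\log(p/s)$ of order $n$. Here the effects may shrink, and the design and density may change with $n$.

Several ingredients are borrowed. Likelihood ratios against an averaged density serve as e-values in Turner, Ly and Grünwald (2024) and Grünwald, Henzi and Lardy (2024), and Koning (2023) studies e-values for exchangeability. The penalty is a description length in the sense of Barron and Cover (1991). The rejection rule is the e-BH procedure of Wang and Ramdas (2022). The factor $\rho_n$ comes from the permanent inequality of Bristiel and Caputo (2024), which lets us fit $g$ and $v$ without splitting the sample. The main new step is Lemma 2: one spline with $O(\log n)$ pieces retains nearly all of $I_f(v)$, simultaneously for all designs and all $v$.

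## 3. Statistical Guarantees

### 3.1 Control of the FDR

**Theorem 1.** *Suppose that the entries of $\boldsymbol\epsilon_j$ are exchangeable for each true null $j$. Then the procedure of Section 2.1 has ${\rm FDR}\le\alpha p_0/p$, for every design and every joint law of the responses.*

### 3.2 The information captured by the statistic

The following conditions, with constants $k$ and $A\ge1$, are needed only for power.

**Condition 1.** (i) The line splits into $k$ intervals, inside each of which $f$ is monotone. (ii) After some change of location and scale, $\epsilon\sim f$ satisfies $\mathbb P(|\epsilon|>n^A)+\mathbb P\{f(\epsilon)>n^A\}\le1/n$.

**Condition 2.** Condition 1 holds, and $\sqrt f$ is convex or concave inside each of the $k$ intervals.

By Markov's inequality, Condition 1(ii) holds with an $A$ free of $n$ whenever $\mathbb E|\epsilon|^a+\mathbb Ef(\epsilon)^a<\infty$ for some $a>0$. Condition 2 holds for the Pareto, log-normal, Student, gamma, Weibull, beta and normal laws, and for their finite mixtures. Indeed, these densities are definable in the real exponential field, so the first two derivatives of $\sqrt f$ change sign finitely often (Wilkie, 1996). The three basic error laws simulated by Song, Zhou and Zhou (2023) are among them.

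**Theorem 2.** *Let $\mathbf Y=\mathbf X\beta+\boldsymbol\epsilon$ have any design and i.i.d. errors with density $f$. Assume Condition 1 and put $a_n=n^{1/3}\log^{4/3}n$, or assume Condition 2 and put $a_n=0$. For $\eta\in(0,1)$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$T(\mathbf Y-\mathbf X\gamma)\ge(1-\eta)\rho_nI_f(\beta-\gamma)-\frac C\eta\big\{a_n+(d\log n+t)\log n\big\}$$
*for all $\gamma\in\mathbb R^d$. The constant $C$ depends only on $k$ and $A$.*

### 3.3 The discovery boundary

From now on $n\to\infty$, with $\alpha$, $\eta\in(0,1)$, $k$ and $A$ fixed. Everything else may depend on $n$ unless stated otherwise. Write
$$L=\log(p/s).$$

**Theorem 3.** *The following hold for any sequence of designs and hypotheses (2.2).*

*(a) Let $L\gg d\log^2n$. Suppose that each response in a set $S$ of size $s$ has $I_j\ge(1+\eta)L$ and i.i.d. errors, whose density may depend on $j$ and satisfies Condition 2. Then the power of the procedure on $S$ tends to one, whatever the other responses and the dependence between responses. Condition 1 suffices if also $L\gg n^{1/3}\log^{4/3}n$.*

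*(b) Let $L\gg\log n$. Let $f$ be any density, and let $\beta\notin\Gamma$ satisfy $\inf_{\gamma\in\Gamma}I_f(\beta-\gamma)\le(1-\eta)L$. There is a $\gamma\in\Gamma$ with the following property. Consider independent responses with i.i.d. errors, where those in $S$ have slope $\beta$ and density $f$, and the others have slope $\gamma$ and density $\bar f_{\beta-\gamma}$. For every procedure, possibly randomized, some $S$ of size $s$ gives*
$$\text{power}\le{\rm FDR}+o(1). \tag{3.1}$$

Rejecting everything with probability $\alpha$ has power $\alpha$ and FDR at most $\alpha$. Thus (3.1) says that the data give no asymptotic advantage. Part (b) applies even to procedures that know $f$, $\beta$ and $s$. Its null law is a finite mixture of translates of $f$, so it has every moment that $f$ has.

The extra requirement on $L$ under Condition 1 is necessary up to the logarithm.

**Theorem 4.** *Let $d=1$ and $\Gamma=\{0\}$. Let $n$ be even, with half of the $x_i$ equal to $0$ and half equal to $1$, and let $1\ll L\ll n^{1/3}$. There exist a fixed unimodal density $f_0$, slopes $\beta$, and families $\mathcal F_n$ of unimodal densities satisfying Condition 1 with $k=2$ and $A=1$, such that*
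$$\inf_{f\in\mathcal F_n}I_f(\beta)/L\to\infty,$$
*and yet every procedure satisfies (3.1) in some model of the following form. The responses are independent with i.i.d. errors; $s$ of them have slope $\beta$ and densities in $\mathcal F_n$; the others have slope $0$ and density $f_0$.*

Normal calibration of $t$-tests for skewed data can fail once $\log p$ reaches order $n^{1/3}$ (Liu and Shao, 2014). Theorems 3 and 4 show a transition in the opposite direction. Beyond this order, up to logarithms, the cost of learning a unimodal error law is negligible against the cost of multiplicity.

### 3.4 The boundary with an intercept

Let $\bar x=n^{-1}\sum_ix_i$ and $\Sigma_n=n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^{\rm T}$.

**Condition 3.** The dimension $d$ is fixed, and for a constant $B$, $\max_i\|x_i\|\le B$ and $\lambda_{\min}(\Sigma_n)\ge1/B$.

**Theorem 5.** *(a) If each null response has i.i.d. errors with mean zero and $\mathbb E|\epsilon|^\kappa\le B_0$, the procedure of Section 2.2 has ${\rm FDR}\le\alpha p_0/p$, for any design and any dependence between responses.*

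*(b) Assume Condition 3 and $\log^2n\ll L\ll n$. Let the responses in $S$ have i.i.d. errors with a fixed density $f$ that satisfies Condition 2 and has mean zero, variance $\sigma^2$ and $\mathbb E|\epsilon|^\kappa<B_0$. Define*
$$I^+(\mu,\beta)=\inf_{(\gamma_0,\gamma)\in\Gamma^+}\Big[I_f(\beta-\gamma)+\frac{n\{\mu-\gamma_0+\bar x^{\rm T}(\beta-\gamma)\}^2}{2\sigma^2}\Big].$$
*If $I^+\ge(1+\eta)L$ on $S$, the power tends to one. If the responses in $S$ have a common parameter outside $\Gamma^+$ with $I^+\le(1-\eta)L$, then every procedure satisfies (3.1) for some $S$ of size $s$, with independent responses and with nulls as in (a) outside $S$.*

The shape of the error law therefore enters only through the slopes. The overall level contributes what it would under normal errors.

## 4. Examples

For regular designs and small effects, the information has a closed form.

**Proposition 1.** *Assume Condition 3, fix $f$, write $h=\sqrt f$, and let $v\to0$.*

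*(i) If $h$ is locally absolutely continuous and $J_f=4\|h'\|^2<\infty$, then*
$$I_f(v)=\{1+o(1)\}\,nJ_f\,v^{\rm T}\Sigma_nv/2.$$

*(ii) Suppose that $f=0$ on $(-\infty,a)$, that $f(a)>0$, and that $h$ is locally absolutely continuous on $[a,\infty)$ with square-integrable derivative. Let $F_v$ be the empirical distribution function of the $x_i^{\rm T}v$. Then*
$$I_f(v)=\{1+o(1)\}\,nf(a)\int F_v\log(1/F_v).$$

*For fixed $\mathbf C$ and $\mathbf C\beta\to0$, both relations persist after each side is minimized over $v\in\beta-\Gamma$.*

Assume Condition 2 and $\log^2n\ll L\ll n$. In case (i), the boundary is
$$nJ_f\,(\mathbf C\beta)^{\rm T}(\mathbf C\Sigma_n^{-1}\mathbf C^{\rm T})^{-1}\mathbf C\beta=2L.$$
Normal errors have $J_f=1/\sigma^2$. Standard log-normal errors have $J_f=2e^2$ and $\sigma^2=e(e-1)$. Their critical squared effect is thus about 69 times smaller than under normal errors of equal variance.

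In case (ii), the order changes. Take two equal groups and Pareto errors with scale 1 and shape 4, so that $f(a)=4$ and $\sigma^2=2/9$. The critical group difference is
$$\frac{L}{2n\log2},\qquad\text{compared with}\qquad\frac43\sqrt{\frac Ln}$$
under normal errors of equal variance.

## 5. Discussions

Three questions remain open. First, the attainability results require $p/s$ to grow faster than any power of $n$. We do not determine the adaptive boundary for polynomial growth.

Second, an efficient algorithm with the power of Theorem 3 is not known to us. Substituting any data-dependent $(K,g,v)$ in (2.5) only lowers the statistic and so preserves FDR control, but the infimum over $\Gamma$ must still be bounded from below.

Third, our lower bounds allow the null and non-null responses to have different error laws, and use independent responses. A common error law or a known factor structure could make smaller effects discoverable.

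## Supplementary Materials

The statistics $T$ and $T_j$ are semialgebraic, hence Borel. All other suprema and infima are taken over Euclidean parameters of jointly Borel functions, so they are universally measurable. In S3 and S4, the constants $C$ and $c$ depend only on $k$ and $A$.

### S1. Preliminaries

When $v$ is fixed, write $u_i=x_i^{\rm T}v$, $f_i=f_{i,v}$, $\bar f=\bar f_v$ and $I=I_f(v)$. Put $h=\sqrt f$, $\Delta_uh=h(\cdot+u)-h$ and $\phi(x)=x\log x-x+1$.

Kullback–Leibler divergence dominates the squared $L^2$ distance between root densities. Hence
$$\frac1n\sum_{i,l}\|\Delta_{u_i-u_l}h\|^2\le4\sum_i\big\|f_i^{1/2}-\bar f^{1/2}\big\|^2\le4I. \tag{S.1}$$

For $M\ge1$,
$$x\log^2x\le(2+\log M)\phi(x),\qquad0\le x\le M. \tag{S.2}$$
To see this, put $x=e^t$, and use $e^{-t}\ge1-t+t^2/2$ for $t\le0$ and $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$. Taking $x=f_i/\bar f\le n$ and integrating against $\bar f$ gives
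$$\sum_i\int f_i\log^2(f_i/\bar f)\le(2+\log n)I. \tag{S.3}$$

**Lemma 1.** *Let $K\le n$, and let $y_m(v)$ be at most $2n$ affine functions of $v$. As $(g,v)$ ranges over $\mathcal G_K\times\mathbb R^d$, the array $\{W_{g,v}(y_m(v),i)\}_{m,i}$ takes at most $(6n)^{7(d+3K+1)}$ values. For fixed $g$, it takes at most $(6n)^{7d}$ values.*

*Proof.* Any $N$ polynomials of degree at most $D$ in $\nu$ real variables realize at most $(50DN)^\nu$ sign patterns in $\{-,0,+\}^N$ (Matoušek, 2002, Theorem 6.2.1). Take $\nu=d+3K+1$ or $\nu=d$.

There are at most $4n^3$ affine functions $y_m(v)-x_i^{\rm T}v-t_a$. Once their signs are fixed, each $g(y_m(v)-x_i^{\rm T}v)$ equals a polynomial $G_{mi}$ of degree at most four in the parameters. The array is then determined by the signs of $\sum_lG_{ml}$ and of $n^2G_{mi}-a\sum_lG_{ml}$ for $a=1,\dots,n^2$. These are at most $4n^4$ polynomials. The total count is at most $(200n^3\cdot800n^4)^\nu\le(6n)^{7\nu}$. ∎

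### S2. Proof of Theorem 1

Bristiel and Caputo (2024, Corollary 1.14) prove that the permanent of a nonnegative $n\times n$ matrix is at most the product of the $\ell_{1/\rho_n}$ norms of its rows.

Fix $y\in\mathbb R^n$, and let $\pi$ be a uniform random permutation. Apply the inequality to the matrix with $(l,i)$ entry $W_{g,v}(y_l,i)^{\rho_n}$. By (2.4) and $n!=n^{n\rho_n}$,
$$\mathbb E_\pi\prod_iW_{g,v}(y_{\pi(i)},i)^{\rho_n}\le\frac{(n+1)^{n\rho_n}}{n!}\le e.$$
The collection of these matrices does not depend on $\pi$. Bound the supremum in (2.5) by the sum over distinct matrices. Lemma 1 gives
$$\mathbb E_\pi e^{T(y_\pi)}\le e\sum_{K\ge1}(6n)^{-(d+3K+1)}\le1. \tag{S.4}$$

For a true null, $T_j\le T(\boldsymbol\epsilon_j)$, so exchangeability yields $\mathbb Ee^{T_j}\le1$. A rejected hypothesis satisfies $1/R\le\alpha e^{T_j}/p$. Summing over true nulls and taking expectations proves the theorem. ∎

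### S3. One spline for all designs

For a given $g$, define the information lost by
$$D(v)=\sum_i\int f_i(y)\log\frac{f_i(y)}{\bar f(y)W_{g,v}(y,i)}\,dy.$$

**Lemma 2.** *Let $0<\delta\le1/4$. There is a $g\in\mathcal G_K$ with $K\le C\delta^{-1}\log n$ such that, for all designs and all $v$,*
$$D(v)\le C(n\delta^2+\log n)\quad\text{under Condition 1},$$
$$D(v)\le C\{\delta^2I_f(v)+\log n\}\quad\text{under Condition 2}.$$

*Proof.* The statement is invariant under changes of location and scale, so we use the normalization of Condition 1(ii). Finite sets of points are ignored.

*Step 1: construction.* Let
$$G=\{y:|y|\le n^A,\ n^{-A-1}\le f(y)\le n^A\}.$$
It meets each of the $k$ intervals in an interval, and $\int_{G^c}f\le3/n$.

Under Condition 2, $|h'|$ is monotone on each interval, and we also delete from $G$ the points where $|h'|>n^{2A+1}$. On $G$ we have $h\le n^{A/2}$, so each deleted piece has length at most $n^{A/2-2A-1}$ and mass at most $1/n$. In either case, $G$ is a union of at most $k$ intervals and $\int_{G^c}f\le(k+3)/n$.

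Cut $G$ into at most $C\delta^{-1}\log n$ intervals, called cells, on which $h$ is monotone and varies by a factor of at most $1+\delta$. Geometric partitions for monotone densities go back to Birgé (1987). Under Condition 2, cut further so that every cell is of one of two types:

- *flat*, meaning $|h'|\le n^{-2A-1}$ on the cell;
- *steep*, meaning $|h'|$ is positive and varies by a factor of at most $1+\delta$ on the cell.

The number of cells keeps the same order.

Let $\tilde h$ interpolate $h$ linearly on each cell, using the one-sided limits at its ends, and let $\tilde h=0$ off $G$. Put $g=\tilde h^2$. On $G$ define
$$z=\tilde h-h,\qquad q=z/h,\qquad \xi=\log(g/f)=2\log(1+q),$$
and let all three vanish off $G$. Then $|q|\le\delta$ and $|\xi|\le2\delta$.

*Step 2: only increments of $\xi$ matter.* We claim that, for every $u_0\in\mathbb R$,
$$D(v)\le\sum_i\|h\,\Delta_{u_i-u_0}\xi\|^2+C\log n. \tag{S.5}$$

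Put $a_i(y)=f_i(y)\mathbb I(y-u_i\in G)$. The logarithm in $D(v)$ is at most $2\log n$. Hence the parts $f_i-a_i$ contribute at most $2(k+3)\log n$ in total.

Fix $y$ with $\sum_la_l>0$. Put $\nu_i=a_i/\sum_la_l$ and $\zeta_i=\xi(y-u_i)-\xi(y-u_0)$, so that $|\zeta_i|\le1$. Since $W\ge w$ and $n\bar f\ge\sum_la_l$, whenever $a_i>0$ we have
$$\frac{f_i}{\bar f\,W(y,i)}\le e^{-\zeta_i}\sum_l\nu_le^{\zeta_l}.$$
Using $\log x\le x-1$, we obtain
$$\sum_ia_i\log\frac{f_i}{\bar f\,W(y,i)}\le\sum_ia_i(e^{\zeta_i}-1-\zeta_i)\le\sum_if_i\zeta_i^2.$$
Integration gives (S.5). As $|\Delta_u\xi|\le4\delta$, the first assertion of the lemma follows.

*Step 3: smaller shifts cannot be much more visible.* From now on assume Condition 2, and let $0<t\le u$. There are $k-1$ breakpoints. For almost every $y$, one of the intervals $[y+mu,y+(m+1)u]$, $0\le m<k$, therefore contains none. For that $m$, monotonicity gives $|\Delta_th(y+mu)|\le|\Delta_uh(y+mu)|$. Moreover,
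$$\Delta_th(y)=\Delta_th(y+mu)+\sum_{0\le a<m}\{\Delta_uh(y+au)-\Delta_uh(y+t+au)\}.$$
Thus $|\Delta_th(y)|\le\sum_{0\le a<k}\{|\Delta_uh(y+au)|+|\Delta_uh(y+t+au)|\}$, and
$$\|\Delta_th\|\le2k\|\Delta_uh\|. \tag{S.6}$$

*Step 4: a lower bound for $\|\Delta_uh\|$.* For a steep cell $J$, let $\ell_J$ be its length and $\sigma_J=\inf_J|h'|$. Put
$$\Omega=\sum_{J\text{ steep}}\sigma_J^2\ell_J\min(\ell_J,u)^2,\qquad H_J=\int_J\int_{|y'-y|\le u}\{h(y)-h(y')\}^2\,dy'dy.$$

Suppose first that $\ell_J\le u$. The points $y'$ within distance $u$ of all of $J$ form a set of length at least $u$. For each of them,
$$\int_J\{h(y)-h(y')\}^2dy\ge\frac1{2\ell_J}\iint_{J^2}\{h(y_1)-h(y_2)\}^2dy_1dy_2\ge\frac{\sigma_J^2\ell_J^3}{12}.$$

Suppose next that $\ell_J>u$. Each $y\in J$ is an end of an interval of length $u/2$ inside $J$, so $H_J\ge\sigma_J^2\ell_Ju^3/24$.

Summing over cells and using (S.6),
$$\frac{u\Omega}{24}\le\sum_JH_J\le2\int_0^u\|\Delta_th\|^2dt\le8k^2u\|\Delta_uh\|^2. \tag{S.7}$$

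*Step 5: an upper bound for $\|\Delta_uz\|$.* Split $z=z_1+z_2+z_3$ over the steep cells longer than $u$, the other steep cells, and the flat cells. Each part is Lipschitz, because $z$ vanishes at the ends of every cell.

On a steep cell, $|z'|\le\delta\sigma_J$ and $|z|\le\delta\sigma_J\ell_J$. Therefore
$$\|\Delta_uz_1\|^2\le u^2\|z_1'\|^2\le\delta^2\Omega,\qquad\|\Delta_uz_2\|^2\le4\|z_2\|^2\le4\delta^2\Omega.$$
Also, $z_3$ is supported in $[-n^A,n^A]$ and $|z_3|\le2n^{-A-1}$, so $\|z_3\|^2\le8/n$. With (S.7), this gives
$$\|\Delta_uz\|^2\le C(\delta^2\|\Delta_uh\|^2+1/n).$$
Both sides are even in $u$, so the bound holds for all real $u$.

*Step 6: conclusion.* We have $|\Delta_u\xi|\le3|\Delta_uq|$ and $h\Delta_uq=\Delta_uz-q(\cdot+u)\Delta_uh$. Consequently,
$$\|h\Delta_u\xi\|^2\le C(\delta^2\|\Delta_uh\|^2+1/n).$$
Insert this in (S.5), average over $u_0=u_1,\dots,u_n$, and apply (S.1). ∎

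### S4. Proof of Theorem 2

Take $g\in\mathcal G_K$ from Lemma 2. Under Condition 1 use $\delta=(n^{-1}\log^2n)^{1/3}/4$, and under Condition 2 use $\delta=c\sqrt\eta$ with $c$ small. In both cases,
$$2D(v)\le\frac\eta2I_f(v)+C(a_n+\log n),\qquad K\log n\le\frac C\eta(a_n+\log^2n). \tag{S.8}$$
If $K>n$, the theorem is immediate: $I_f\le n\log n\le K\log n$, and the choice $K=1$, $v=0$ in (2.5) gives $T\ge-8(d+4)\log(6n)$. So assume $K\le n$.

*Mean and variance.* Put $Z_i(v)=\log W_{g,v}(\epsilon_i+x_i^{\rm T}v,i)$ and $b=\log(n+1)$. The $Z_i(v)$ are independent, $|Z_i|\le b$, and $\sum_i\mathbb EZ_i=I-D$.

Apply (S.2) to $x=f_i/\{\bar fW(\cdot,i)\}\le n^2$ and integrate against $\bar fW(\cdot,i)$. By (2.4),
$$\sum_i\int f_i\log^2\frac{f_i}{\bar fW(\cdot,i)}\le(2+2\log n)(D+1).$$
In particular $D+1\ge0$. Together with (S.3), this gives
$$V(v):=\sum_i\mathbb EZ_i^2\le Cb(I+D+1). \tag{S.9}$$

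*Uniform deviations.* We use offset symmetrization, as in Liang, Rakhlin and Sridharan (2015). Let $F_i(v)$ be a fixed bounded function of $Z_i(v)$, and let $F_i'(v)$ be its value on an independent copy of the errors. Swapping $\epsilon_i$ with its copy changes the sign of $F_i'-F_i$.

Given both samples, Lemma 1 shows that the vector $(F_i'-F_i)_i$ takes at most $N=(6n)^{7d}$ values as $v$ varies. Random swaps and $\cosh x\le e^{x^2/2}$ then give, for $\lambda>0$,
$$\mathbb E\sup_v\exp\Big\{\lambda\sum_i(F_i'-F_i)-\frac{\lambda^2}2\sum_i(F_i'-F_i)^2\Big\}\le N.$$
Use $(F_i'-F_i)^2\le2F_i'^2+2F_i^2$, Jensen's inequality for the copy, and Markov's inequality. With $\tau=\log N+t$, with probability at least $1-e^{-t}$, for all $v$,
$$\sum_i(\mathbb EF_i-F_i)\le\lambda\sum_i(\mathbb EF_i^2+F_i^2)+\tau/\lambda. \tag{S.10}$$

First take $F_i=-Z_i^2/b$ and $\lambda=1/(2b)$. Since $F_i^2\le Z_i^2$, we get $\sum_iZ_i^2\le3V+4b^2\tau$.

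Next take $F_i=Z_i$ and $\lambda=c\eta/b$ with $c$ small. On the intersection of the two events, (S.9) gives
$$\sum_iZ_i\ge I-D-4\lambda V-(4\lambda b^2+\lambda^{-1})\tau\ge\Big(1-\frac\eta2\Big)I-2(D+1)-\frac{Cb\tau}\eta.$$
Evaluate (2.5) at this $g$ and at $v=\beta-\gamma$, and apply (S.8). ∎

### S5. Proof of Theorem 3

*Part (a).* Apply Theorem 2 with $\eta/4$ in place of $\eta$ and with $t=\log n$. The remainder is $o(L)$, $\rho_n\to1$, and $(1-\eta/4)(1+\eta)>1+\eta/2$. For large $n$, each $j\in S$ therefore satisfies
$$T_j\ge(1+\eta/3)L\ge\log\{2p/(\alpha s)\}$$
with probability at least $1-2/n$.

Let $S'$ be the set of $j\in S$ for which this holds. Then $\mathbb E|S\setminus S'|\le2s/n$ and $\mathbb P(|S'|<s/2)\le4/n$. When $|S'|\ge s/2$, the rejection rule gives $S'\subset\mathcal R$. Hence the power is at least $1-6/n$.

For part (b) we need the following lemma.

**Lemma 3.** *Let $P$ have density $\Lambda$ with respect to $Q$. Suppose that $L\to\infty$ and $P\{\log\Lambda>(1-c)L\}\to0$ for a fixed $c>0$. Let the responses be independent, with law $P$ on $S$ and null law $Q$ elsewhere. Then every procedure satisfies (3.1) for some $S$ of size $s$.*

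*Proof.* Put $m=\lfloor p/s\rfloor$ and $M=e^{(1-c)L}$, so that $M/m\to0$. Form $s$ disjoint blocks of $m$ indices, and draw $S$ by choosing one index uniformly from each block. The posterior probability $\pi_j$ that $j\in S$ equals $\Lambda_j$ divided by the sum of the $\Lambda_l$ in its block. It is zero outside the blocks.

The sum of $\Lambda_l\mathbb I(\Lambda_l\le M)$ over the nulls of a block has mean $(m-1)P(\Lambda\le M)\ge m/2$ for large $n$, and variance at most $mM$. It is below $m/4$ with probability at most $16M/m$. Thus $N_0=|\{j\in S:\pi_j>4M/m\}|$ satisfies
$$\mathbb EN_0/s\le\omega:=P(\Lambda>M)+16M/m\to0.$$

Let $a>0$. The difference $|\mathcal R\cap S|/s-{\rm FDP}$ is at most $a$ when $|\mathcal R|\le as$. Otherwise it is at most $1-{\rm FDP}=|\mathcal R\cap S|/|\mathcal R|$. In both cases it is at most
$$a+\frac{N_0}{as}+\frac1{\max(|\mathcal R|,1)}\sum_{j\in\mathcal R}\mathbb I(j\in S,\ \pi_j\le4M/m).$$
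Given the data and any randomization, the last term has mean at most $4M/m$. With $a=\sqrt\omega$, the average over $S$ of power minus FDR is at most $2\sqrt\omega+4M/m\to0$. ∎

*Part (b).* Choose $\gamma\in\Gamma$ with $I=I_f(\beta-\gamma)\le(1-\eta)L+1$. The vector $\mathbf Y_j-\mathbf X\gamma$ has law $P=\bigotimes_if_i$ on $S$ and $Q=\bar f^{\otimes n}$ elsewhere. Under $P$, $\log\Lambda$ has mean $I$ and, by (S.3), variance at most $(2+\log n)I=o(L^2)$. Chebyshev's inequality verifies the hypothesis of Lemma 3 with $c=\eta/2$. ∎

### S6. Proof of Theorem 4

We use staircases with random step positions, an idea from Compton and Valiant (2025, Theorem 1.5).

*Construction.* Let $c_0=2/9$. Define $f_0(y)$ as $2c_0e^y$ for $y<0$, as $c_0(2-y)$ on $[0,1]$, and as $c_0e^{1-y}$ for $y>1$. This is a unimodal density, and $\log f_0$ is 1-Lipschitz. Put
$$K=2\lceil(n^2/L)^{1/5}\rceil,\qquad\beta=\{L/(20n)\}^{1/2}.$$
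Then $\beta K=O\{(L^3/n)^{1/10}\}\to0$.

Let $t_1,t_3,\dots,t_{K-1}$ be independent and uniform on $(0,1)$, and let $t_{2m}=1-t_{2m-1}$. On the cell $[(m-1)/K,m/K)$, let $f^t$ equal $f_0((m-1)/K)$ on the first fraction $t_m$ and $f_0(m/K)$ on the rest. Elsewhere let $f^t=f_0$.

The changes of mass cancel within each pair of cells, so $f^t$ is a unimodal density. It satisfies Condition 1 with $k=2$ and $A=1$. Also $\mathbb E_tf^t=f_0$ and $|f^t-f_0|\le c_0/K$. Let $\mathcal F_n$ be the family of all $f^t$.

*The information is large.* For large $n$, $f^t$ has at least $K-1$ jumps of size $c_0/K$ to the right of $\beta$, and it is nonincreasing on $[0,\infty)$. Hence $\|\Delta_\beta f^t\|^2\ge(K-1)\beta c_0^2/K^2$. Since $f^t\le2c_0$, (S.1) gives, for an absolute constant $c>0$,
$$I_{f^t}(\beta)\ge\frac{cn\beta}K=\frac{cL}{20\beta K}\gg L.$$

*The information cannot be used.* Let $P$ be the law of a response with slope $\beta$ and density $f^t$, averaged over $t$. Let $P_0$ and $Q$ be the laws with density $f_0$ and slopes $\beta$ and $0$. For an independent copy $t'$ of $t$,
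$$\int\frac{dP}{dP_0}\,dP=\mathbb E\Big\{1+\int\frac{(f^t-f_0)(f^{t'}-f_0)}{f_0}\Big\}^n.$$
The inner integral is a sum of $K/2$ independent centered terms, each at most $2c_0/K^3$ in absolute value. By $1+x\le e^x$ and Hoeffding's lemma, the display is at most $\exp(c_0^2n^2/K^5)\le e^{L/20}$. Furthermore,
$$\int\frac{dP_0}{dQ}\,dP_0\le\{1+(e^\beta-1)^2\}^{n/2}\le e^{2n\beta^2}=e^{L/10}.$$
The Markov and Cauchy–Schwarz inequalities now give
$$P\Big(\frac{dP}{dQ}>e^{L/2}\Big)\le P\Big(\frac{dP}{dP_0}>e^{L/4}\Big)+P\Big(\frac{dP_0}{dQ}>e^{L/4}\Big)\le e^{-L/5}+e^{-L/20}.$$
Lemma 3 applies. Its model averages over an independent $t$ for each response in $S$, so some fixed choice of these vectors satisfies (3.1). ∎

### S7. Proof of Theorem 5

*Part (a).* We have $\mathbb Ee^{\psi(\lambda\epsilon)}=1+\mathbb E\chi_{1/2}(\lambda\epsilon)\le1+B_0|2\lambda|^\kappa$, so $\mathbb Ee^{U(\boldsymbol\epsilon_j)}\le1$. Since $U$ is symmetric in its arguments, (S.4) gives $\mathbb Ee^{(T+U)(\boldsymbol\epsilon_j)}\le1$. The proof ends as in S2.

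*Localization.* Under Condition 3, for any fixed density $f$,
$$I_f(v)=o(n)\quad\text{implies}\quad v\to0. \tag{S.11}$$
Indeed, $(u_i-u_l)^2$ has average at least $2\|v\|^2/B$ and is at most $4B^2\|v\|^2$. So a fraction of at least $1/(4B^3)$ of the pairs have $|u_i-u_l|\ge\|v\|/\sqrt B$. The function $\|\Delta_uh\|$ is continuous, is positive for $u\ne0$, and tends to $\sqrt2$ at infinity. Now (S.11) follows from (S.1).

For $(\gamma_0,\gamma)\in\Gamma^+$, put $v=\beta-\gamma$, $m=\mu-\gamma_0+\bar x^{\rm T}v$ and $e_i=(x_i-\bar x)^{\rm T}v$. The residuals are $r_i=\epsilon_i+m+e_i$, and $\sum_ie_i=0$.

*Part (b), power.* By Theorem 2, $T(r)\ge(1-\eta/4)\rho_nI_f(v)-o_{\mathbb P}(L)$ uniformly in $(\gamma_0,\gamma)$. Also $U\ge-\log(2n+1)$. These bounds settle the case $I_f(v)>2L$.

If $I_f(v)\le2L$, then $\max_i|e_i|\to0$ uniformly, by (S.11). Suppose $m\ge0$; the other case follows by changing signs in $U$. Put $a=\min\{m,2\sigma\sqrt{L/n}\}$, and let $\lambda$ be a grid point nearest to $a/\sigma^2$.

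The function $\psi$ is nondecreasing, and $|\psi(x)-x+x^2/2|\le C|x|^{\min(\kappa,3)}$ for all $x$. Use $r_i\ge\epsilon_i+a+e_i$, $\lambda=O(\sqrt{L/n})$, $\sum_i\epsilon_i=O_{\mathbb P}(\sqrt n)$ and the law of large numbers. This gives, uniformly,
$$U(r)\ge n\lambda a-\frac{n\lambda^2\sigma^2}2-o_{\mathbb P}(L)=\min\Big(\frac{nm^2}{2\sigma^2},2L\Big)-o_{\mathbb P}(L).$$
Thus $T_j^+\ge(1+\eta/3)L$ with probability tending to one, uniformly in $j\in S$. The counting argument in S5 shows that the power tends to one.

*Part (b), lower bound.* Choose $(\gamma_0,\gamma)$ within $1$ of the infimum defining $I^+$. Then $m=O(\sqrt{L/n})$ and $\max_i|e_i|\to0$. Let $f_i$ now denote the density of $r_i$, and let $\bar f$ be the average of these densities. Its mean is $m$. For a fixed $M$, put
$$\varphi=\chi_M-\int\chi_M\bar f,\qquad\lambda=\frac m{\int y\varphi(y)\bar f(y)\,dy},\qquad q=(1-\lambda\varphi)\bar f.$$
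Here $\lambda=O(\sqrt{L/n})$. For large $n$, $q$ is a density with mean zero and $\kappa$th absolute moment below $B_0$. Give the nulls the parameter $(\gamma_0,\gamma)$ and the error density $q$. Then
$$\log\Lambda=\sum_i\log(f_i/\bar f)(r_i)-\sum_i\log\{1-\lambda\varphi(r_i)\}.$$
Under the alternative, its variance is $O(L\log n)$ by (S.3), and its mean is
$$I_f(v)+\{1+o(1)\}\frac{nm^2}2\,\frac{{\rm var}\,\chi_M(\epsilon)}{\{\mathbb E\,\epsilon\chi_M(\epsilon)\}^2}.$$
The last ratio tends to $1/\sigma^2$ as $M\to\infty$. For a large fixed $M$, the mean is therefore eventually at most $(1-\eta/2)L$. Chebyshev's inequality and Lemma 3 finish the proof. ∎

### S8. Proof of Proposition 1

Put $\delta=B\|v\|\ge\max_i|u_i|$. Write $I_f(v)/n=\int\mathcal E(y)\,dy$, where
$$\mathcal E=\frac1n\sum_if_i\log(f_i/\bar f)=\inf_{M>0}\frac1n\sum_iM\phi(f_i/M).$$
Take $M=\max_if_i(y)$ and use $\phi(x)\le4(1-\sqrt x)^2$ on $[0,1]$. Whenever $h$ is absolutely continuous on $[y-\delta,y+\delta]$, this gives
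$$\mathcal E(y)\le4\max_{i,l}\{h(y-u_i)-h(y-u_l)\}^2\le8\delta\int_{y-\delta}^{y+\delta}h'^2. \tag{S.12}$$

In case (i), let $h$ be differentiable at $y$. If $h(y)>0$, Taylor expansion gives $\mathcal E(y)=2h'(y)^2v^{\rm T}\Sigma_nv+o(\delta^2)$. If $h(y)=0$, then $h'(y)=0$, and the same relation follows from the first bound in (S.12). The last bound in (S.12), divided by $\delta^2$, converges in $L^1$. Generalized dominated convergence proves (i), because $v^{\rm T}\Sigma_nv$ is of order $\delta^2$.

In case (ii), shift so that $a=0$. Then $\mathcal E$ vanishes for $y<-\delta$, and its integral over $y>\delta$ is $O(\delta^2)$ by (S.12). On $[-\delta,\delta]$ we have $f_i(y)=f(0)\mathbb I(u_i\le y)+o(1)$ uniformly. Hence $\mathcal E=f(0)F_v\log(1/F_v)+o(1)$ there. The total error is $o(\delta)$, while
$$\int F_v\log(1/F_v)\ge\int F_v(1-F_v)=\frac1{2n^2}\sum_{i,l}|u_i-u_l|\ge\frac{v^{\rm T}\Sigma_nv}{2\delta},$$
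and the right side is of order $\delta$. This proves (ii).

Finally, if $\mathbf C\beta\to0$, then $\beta-\Gamma$ contains vectors tending to zero, so the infimum of $I_f$ over it is $o(n)$. Its near-minimizers tend to zero by (S.11). So do those of the two approximations, which are of order $n\|v\|^2$ and $n\|v\|$. The relations therefore pass to the infima. ∎
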